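\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eu}{\mathrm e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Sharp convergence rates for outer approximations\\ of classical multi-network correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gitton's postselected inflation approximates the correlations of a classical multi-network scenario from the outside. It has two parameters: the number $n$ of source values and the order $m$ of the product constraints. Its convergence theorem bounds the error by $O(n^{-1/2})$ and shows no gain from increasing $m$ beyond $2$. We determine the worst-case error as a function of both parameters. Once the disjoint union of the networks is added to the scenario, the error is $O((nm)^{-1/2})$ for all admissible $n$ and $m\ge2$, with arbitrary same-strategy constraints. This adds no variables to the linear program, and nothing needs to be added for a single network. The binary triangle network gives a matching lower bound for every $n$ and $m$. Finally, the union cannot be left out: we give a scenario with two networks in which the original hierarchy has error $\Theta(n^{-1/2})$ even at the largest $m$.
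\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Causal compatibility.}
In a classical network, independent sources send random values to agents, who compute their outcomes from what they receive. A multi-network scenario, in the sense of Gitton \cite{gitton}, consists of several networks whose agents draw on one common list of strategies. The causal compatibility problem asks whether given outcome distributions, one for each network, can all be produced by a single choice of these strategies. The compatible lists form a set $\cL$ which is in general not convex.

\paragraph{Methods.}
The inflation technique of Wolfe, Spekkens and Fritz \cite{wsf} relaxes this problem to linear programs. For one network with unrelated strategies, Navascu\'es and Wolfe \cite{nw} proved that a distribution which passes the test with $n$ copies of each source is within Euclidean distance $O(n^{-1/2})$ of $\cL$. Gitton extended this to multi-network scenarios. The postselected inflation set $\cI(n,m)$ of \cite{gitton} uses $n$ source values and requires $m$ disjoint copies of each network to have independent outcomes with the target distribution. Suppose there are $C$ networks, and network $c$ has $S_c$ sources and $d_c$ joint outcomes. The convergence theorem of \cite[Section 6.3]{gitton} states that, for $m\ge2$ and $p\in\cI(n,m)$,
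\begin{equation}\label{eq:old}
\inf_{q\in\cL}\frac1C\sum_{c=1}^C\|p_c-q_c\|_1
\le\frac{\sqrt{12C^{-1}\sum_c d_cS_c(S_c-\frac12)}}{\sqrt n}+O(n^{-3/2}).
\end{equation}
We know of no faster general rate in the literature. Finite de Finetti theorems for arrays \cite{va,lrs,nw} do have errors of order $1/n$, but they approximate by a \emph{mixture} of models. The square root in \eqref{eq:old} appears when a variance estimate is used to select a single model from the mixture.

\paragraph{Objectives.}
It is remarked in \cite{gitton} that the absence of $m$ from \eqref{eq:old} suggests a better true rate. We settle this question. Write $\cJ(n,m)\subseteq\cI(n,m)$ for the \emph{joint inflation} set, obtained by imposing the order-$m$ constraint on the disjoint union of the networks. For one network the two sets coincide. For $m\ge2$, the worst-case errors are as follows.
\begin{center}
\begin{tabular}{lcc}
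\hline
 & one network & several networks\\ \hline
bound of \cite{gitton} & $O(n^{-1/2})$ & $O(n^{-1/2})$\\
error of $\cI(n,m)$ & $\Theta((nm)^{-1/2})$ & $\Theta(n^{-1/2})$\\
error of $\cJ(n,m)$ & $\Theta((nm)^{-1/2})$ & $\Theta((nm)^{-1/2})$\\ \hline
\end{tabular}
\end{center}
Each upper bound holds in every scenario, and each lower bound holds in one fixed scenario. The constants depend on neither $n$ nor $m$. Thus every multi-network scenario has outer approximations with error $O(1/n)$. In general this requires constraints whose order is proportional to $n$ and which mix the different networks. The union network itself was already used in \cite[Section 7]{gitton}, with $m=1$, to tighten a numerical example.

\paragraph{Outline.}
Section \ref{sec:chooser} presents a small task that underlies the obstruction for several networks. Section \ref{sec:compat} fixes the notation. Section \ref{sec:motivation} states the main lemma and describes its proof and the earlier ideas it draws on. The theorems are stated in Section \ref{sec:formal}, and the two lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:fanout} transfers the results to the hierarchy of \cite{nw}. The appendices contain the proof of the upper bound and of two auxiliary statements.

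\section{The Unbiased Chooser}\label{sec:chooser}

An agent is shown two independent strings $x^+,x^-\in\{\pm1\}^n$. The entries of $x^\pm$ are independent with mean $\pm\epsilon$. She must return one of the two strings unchanged, and she wins if the returned string is exactly uniformly distributed. Choosing without looking does not achieve this for $n\ge2$ and $\epsilon>0$. If she looks at the strings first, she can tolerate a bias of order $n^{-1/2}$.

\begin{prop}\label{prop:chooser}
Let $\epsilon=1/\sqrt{2n}$. There is a joint distribution of $(x^+,x^-,y)$ in which $(x^+,x^-)$ is distributed as above, $y$ is uniform on $\{\pm1\}^n$, and $y\in\{x^+,x^-\}$ with probability one.
\end{prop}

The proof is in Appendix \ref{app:chooser}. An observer of $(x^+,x^-)$ sees independent samples with biases $\pm\epsilon$, and an observer of $y$ sees independent samples with no bias. In Section \ref{sec:two} these observers become two networks.

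\section{Causal compatibility}\label{sec:compat}

\subsection{Network scenarios}

We use the setting of \cite{gitton}, written without tensor diagrams. There is a finite list of strategies, each with a number of ordered inputs and a finite outcome set. A network $\cN_c$ has $S_c\ge1$ sources and a list of agents. Each agent is assigned a strategy and an ordered list of distinct sources to use as its inputs. A strategy may occur many times, in one network or in several. For a scenario $(\cN_c)_{c=1}^C$, let $d_c$ be the number of joint outcomes of $\cN_c$, and put
\[
S:=\sum_{c=1}^C S_c,\qquad D:=\sum_{c=1}^C d_c .
\]
A list of distributions $p=(p_c)_{c=1}^C$ belongs to $\cL$ if the strategies can be chosen as measurable functions of inputs in $[0,1]$ so that, with independent uniform sources, $\cN_c$ has outcome distribution $p_c$ for every $c$. Our upper bound produces step functions, so all results also hold under the Riemann integrability convention of \cite{gitton}. The metric, and the error of an outer approximation $\mathcal K\supseteq\cL$, are
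\[
\dist(p,q):=\frac1C\sum_{c=1}^C\|p_c-q_c\|_1,\qquad
\err\mathcal K:=\sup_{p\in\mathcal K}\,\inf_{q\in\cL}\dist(p,q).
\]

\subsection{Tables and matchings}

Let $[n]=\{1,\dots,n\}$. A \emph{table} $\lambda$ specifies every strategy as a function of inputs in $[n]$. For $e\in[n]^{S_c}$, we write $a_c^\lambda(e)$ for the joint outcome of $\cN_c$ when its sources take the values $e$.

A tuple with pairwise distinct entries is called an \emph{edge}, and set operations on edges refer to their sets of entries. A \emph{random $k$-matching} in $[n]^S$ is a uniformly random sequence of $k$ pairwise disjoint edges. It is always drawn independently of everything else. This is the postselection of \cite{gitton}: $kS$ uniform values, conditioned on being distinct.

\section{Joint inflation: motivation}\label{sec:motivation}

\subsection{Reweighting a table}

Let $\lambda$ be a table and $\mu$ a probability distribution on $[n]$. Cut $[0,1]$ into intervals of lengths $\mu_1,\dots,\mu_n$, and let every agent replace each input by the index of its interval before consulting $\lambda$. This respects all same-strategy constraints. Hence
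\begin{equation}\label{eq:reweight}
q^{\lambda,\mu}\in\cL,\qquad\text{where } q_c^{\lambda,\mu}\text{ is the law of }a_c^\lambda(e)\text{ for }e\sim\mu^{\otimes S_c}.
\end{equation}
The proof of \eqref{eq:old} uses only the uniform $\mu$. Even a table sampled from a true model then typically has a sampling error of order $n^{-1/2}$. The following lemma says how much of this error can be removed by adjusting $\mu$.

\begin{lemma}[Main lemma]\label{lem:main}
Let $S,D\ge1$, $m\ge2$ and $n\ge Sm$. Let $f:[n]^S\to\R^D$ be a random function with finitely many realizations and $\|f(e)\|_1\le1$ for all $e$. Suppose that, for a random $m$-matching $(e_1,\dots,e_m)$, the vectors $f(e_1),\dots,f(e_m)$ are independent and have mean zero, the probability being over both $f$ and the matching. Then there are a realization of $f$ and a distribution $\mu$ on $[n]$ such that
\[
\Big\|\sum_{e\in[n]^S}\mu^{\otimes S}(e)f(e)\Big\|_1\le\frac{1500\,DS^{3/2}}{\sqrt{nm}}.
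\]
\end{lemma}

We will take for $f$ the deviations of all $C$ outcomes from their targets. One table and one $\mu$ must serve all networks, and this is why the union network enters.

\subsection{Idea of the proof}

The proof, in Appendix \ref{app:upper}, has three steps. Give the edge $e$ the signed weight $n^{-S}\,t\cdot f(e)$, where $t\in\R^D$, and let $Z(t)$ be the weighted sum over all matchings.
\begin{enumerate}
\item Up to a bounded additive error, $\ln Z(t)$ is a concave function of $t$ whose gradient is a reweighted average of $f$.
\item The terms of $Z(t)$ of degrees $1,\dots,m$ have mean zero. After discarding rare realizations of $f$, the mean of $Z(t)$ stays close to $1$ on a cube with side of order $\sqrt{nm}$.
\item If a concave function has a large gradient throughout a cube, its exponential has a much larger average on that cube than on the half-size cube. By step 2, this cannot hold for every realization. So some gradient is of order at most $(nm)^{-1/2}$.
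\end{enumerate}

Several ingredients have precedents. Step 1 uses the contraction argument for Kirkwood--Salsburg equations \cite{ruelle,gk}, and the absence of zeros of such matching sums at small weights is known; see for instance \cite[Section 6]{barvinok}. Barvinok and Samorodnitsky \cite{bs} use vertex scaling to estimate positively weighted sums over perfect matchings within a polynomial factor. We need signed weights and a constant factor. Step 2 uses Hoeffding's representation of a U-statistic as an average over matchings \cite{hoeffding}. Integrating over $t$ in step 3 follows the method of mixtures \cite{robbins}, and for $S=1$ our weights are those of empirical likelihood \cite{owen}. Comparing two cubes avoids the logarithmic loss that a single integral would cause.

\section{Joint inflation: formal aspects}\label{sec:formal}

\subsection{Definition}

\begin{definition}[Postselected inflation \cite{gitton}]
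Let $n\ge m\max_cS_c$. A list $p$ belongs to $\cI(n,m)$ if there is a random table $\lambda$ such that, for each $c$ and a random $m$-matching in $[n]^{S_c}$,
\[
\big(a_c^\lambda(e_1),\dots,a_c^\lambda(e_m)\big)\sim p_c^{\otimes m}.
\]
\end{definition}

The disjoint union $\cN_1\sqcup\dots\sqcup\cN_C$ has $S$ sources and uses the same strategies. Split $e\in[n]^S$ into blocks $e^{(c)}\in[n]^{S_c}$. The outcome of the union is then $a^\lambda(e):=(a_c^\lambda(e^{(c)}))_{c=1}^C$.

\begin{definition}[Joint inflation]
Let $n\ge Sm$. A list $p$ belongs to $\cJ(n,m)$ if there is a random table $\lambda$ such that, for a random $m$-matching in $[n]^S$,
\begin{equation}\label{eq:joint}
\big(a^\lambda(e_1),\dots,a^\lambda(e_m)\big)\sim(p_1\otimes\dots\otimes p_C)^{\otimes m}.
\end{equation}
\end{definition}

We have $\cL\subseteq\cJ(n,m)\subseteq\cI(n,m)$, and $\cJ=\cI$ if $C=1$. The first inclusion is the certification theorem of \cite{gitton} for the union: tabulate the true strategies on $n$ independent uniform values. The second follows by taking marginals of \eqref{eq:joint}.

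\subsection{Remarks about the implementation}

Membership in $\cJ(n,m)$ is a linear program with the same variables as for $\cI(n,m)$, namely one probability per table. If strategies have at most $r$ inputs, there are $\exp(O(n^r))$ tables, while \eqref{eq:joint} consists of $\exp(O(m))$ equations. So $n$ is the expensive parameter when $r\ge2$. The results below show that the worst-case error depends only on the product $nm$.

\subsection{Results}

The upper bound is proved in Appendix \ref{app:upper}.

\begin{theorem}[Convergence]\label{th:upper}
In every multi-network scenario, for all $m\ge2$ and $n\ge Sm$,
\[
\err\cJ(n,m)\le\frac{3000\,DS^{3/2}}{\sqrt{nm}}.
\]
Moreover, given any random table that satisfies \eqref{eq:joint} for $p$, there are a table $\lambda$ in its support and a distribution $\mu$ such that $q^{\lambda,\mu}$ is within this distance of $p$.
\end{theorem}

The dependence on the pair $(n,m)$ is optimal, already for one network without same-strategy constraints.

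\begin{theorem}[Sharpness]\label{th:triangle}
In the triangle network with three different strategies and binary outcomes, for all $m\ge1$ and $n\ge3m$,
\[
\err\cJ(n,m)=\err\cI(n,m)\ge\frac1{210\sqrt{nm}}.
\]
\end{theorem}

Appending networks with a single possible outcome gives the same order for any $C$. The last theorem shows that, with several networks, no choice of $m$ improves the exponent in \eqref{eq:old} for $\cI$ itself.

\begin{theorem}[Saturation]\label{th:two}
There is a fixed scenario of two networks, with two and four sources, in which, for all $m\ge1$ and $n\ge4m$,
\[
\err\cI(n,m)\ge\frac1{30\sqrt n}.
\]
\end{theorem}

In this scenario $\cI(n,\lfloor n/4\rfloor)$ has error $\Theta(n^{-1/2})$, whereas $\cJ(n,\lfloor n/6\rfloor)$ has error $O(1/n)$.

\section{Application: two lower bounds}\label{sec:lower}

\subsection{The triangle network}

The agents are $A_1(\beta,\gamma)$, $A_2(\gamma,\alpha)$ and $A_3(\alpha,\beta)$, with outcomes in $\{\pm1\}$. Put $\epsilon:=1/(42\sqrt{nm})$ and
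\[
p(a_1,a_2,a_3):=\tfrac14\,\one[a_1a_2a_3=1]\,\big(1+\tfrac12a_1+\epsilon a_2-\epsilon a_3\big).
\]
The three outcomes have means $\frac12$, $\epsilon$ and $-\epsilon$. Theorem \ref{th:triangle} follows from Lemmas \ref{lem:trifeasible} and \ref{lem:trifar} below. We need a fact about moments of random signs, proved in Appendix \ref{app:moments}.

\begin{lemma}\label{lem:moments}
Let $1\le m\le n$, and let $b_0=1$ and $b_1,\dots,b_m$ be real numbers with $|b_k|\le(3\sqrt{nm})^{-k}$. There is a random $r\in\{\pm1\}^n$ with $\E\prod_{i\in I}r_i=b_{|I|}$ for all $I\subseteq[n]$ with $|I|\le m$.
\end{lemma}

\begin{lemma}\label{lem:trifeasible}
We have $p\in\cI(n,m)$.
\end{lemma}

\begin{proof}
Let $\theta$ be uniform on $\{2\pi h/(2m+1):0\le h\le2m\}$, and define
\[
\kappa:=\frac{5+3\cos\theta}4\in[\tfrac12,2],\qquad
\sigma:=\sqrt{\kappa/2},\qquad \tau:=1/\sqrt{2\kappa}.
\]
Then $\sigma,\tau\in[\frac12,1]$, $\sigma\tau=\frac12$ and $\sigma/\tau=\kappa$. With $T_l$ the Chebyshev polynomials, put
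\[
K_k(\theta):=1+2\sum_{l=1}^kT_l(-3)\cos(l\theta),\qquad 0\le k\le m.
\]
Orthogonality of the cosines gives $\E[K_k(\theta)T_l(\cos\theta)]=T_l(-3)$ for $0\le l\le k$. So averaging against $K_k$ evaluates any polynomial in $\cos\theta$ of degree at most $k$ at the point $-3$, which corresponds to $\kappa=-1$. That is,
\begin{equation}\label{eq:kernel}
\E[K_k(\theta)\kappa^j]=(-1)^j,\qquad 0\le j\le k\le m.
\end{equation}
For $l\ge1$ we have $2|T_l(-3)|=(3+\sqrt8)^l+(3-\sqrt8)^l\le6^l$, so $|K_k|\le7^k$. Hence the numbers $b_k:=(\epsilon/\tau)^kK_k(\theta)$ satisfy $b_0=1$ and $|b_k|\le(14\epsilon)^k=(3\sqrt{nm})^{-k}$.

Given $\theta$, draw three independent strings $r,s,t\in\{\pm1\}^n$. The string $r$ comes from Lemma \ref{lem:moments}. The strings $s$ and $t$ have independent entries with means $\sigma$ and $\tau$, respectively. The table is
\[
A_1(v,w)=s_vt_w,\qquad A_2(w,u)=t_wr_u,\qquad A_3(u,v)=r_us_v .
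\]
Fix $m$ triples $(u,v,w)$, any two of which differ in each coordinate. Each triple has an outcome in the group $\{a_1a_2a_3=1\}$, whose characters are $1,a_1,a_2,a_3$. The joint law is therefore determined by the expectations of products with one character from each triple. Consider such a product with $l$ factors $a_1$, $i$ factors $a_2$ and $j$ factors $a_3$. By \eqref{eq:kernel}, its expectation is
\[
\E\big[(\sigma\tau)^l\tau^i\sigma^jb_{i+j}\big]
=2^{-l}\epsilon^{i+j}\,\E[K_{i+j}(\theta)\kappa^j]
=2^{-l}\epsilon^i(-\epsilon)^j .
\]
This is its value under $p^{\otimes m}$. The conclusion holds for every fixed $m$-matching, and so for a random one.
\end{proof}

The distance bound rests on the approximate rigidity of parity distributions, due to Boreiri, Ulu, Brunner and Sekatski \cite{robust}; the exact case is in \cite{ptc}. We include a proof of the simple version that we need.

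\begin{lemma}\label{lem:trifar}
Every $q\in\cL$ satisfies $\|p-q\|_1\ge\epsilon/5$.
\end{lemma}

\begin{proof}
Take strategies producing $q$, and let $\delta:=\|p-q\|_1$. Then $\Pr[A_1A_2A_3\ne1]\le\delta/2$. By averaging, there is an $\alpha_0$ such that $s(\beta):=A_3(\alpha_0,\beta)$ and $t(\gamma):=A_2(\gamma,\alpha_0)$ satisfy $\Pr[A_1\ne st]\le\delta/2$. Hence $\Pr[A_2t\ne A_3s]\le\delta$. Averaging again, there is a $\beta_0$ such that $r(\alpha):=A_3(\alpha,\beta_0)s(\beta_0)$ satisfies $\Pr[A_2\ne tr]\le\delta$. It follows that $\Pr[A_3\ne rs]\le2\delta$.

The signs $r,s,t$ are independent, so their means obey
\[
|\bar s\bar t-\tfrac12|\le2\delta,\qquad
|\bar t\bar r-\epsilon|\le3\delta,\qquad
|\bar r\bar s+\epsilon|\le5\delta .
\]
If $\delta<\epsilon/5$, then $\bar s\bar t>0$, $\bar t\bar r>0$ and $\bar r\bar s<0$. This is impossible, since the product of these three numbers is a square.
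\end{proof}

\subsection{Two networks}\label{sec:two}

\paragraph{Multi-network scenario.}
We want to force a bit $Y$ to be a copy of one of two bits $X^+,X^-$, without any network seeing which one. To do so we test an inequality between two symbols after a random relabeling, as in the zero-knowledge proof for graph coloring \cite{gmw}.

Let $\Omega=\{\pm1\}^2$. Two strategies have one input: $X=(X^+,X^-)$ with outcomes in $\Omega$, and $Y$ with outcomes in $\{\pm1\}$. Three strategies have two inputs: $F$ and $G$ with outcomes in $\Omega$, and $\Pi$, whose outcomes are the permutations of $\Omega$. Consider three networks, each with two sources $\alpha,\beta$:
\begin{align*}
\cM_1&:\quad X(\alpha),\ X(\beta),\ \Pi(\alpha,\beta),\ F(\alpha,\beta);\\
\cM_2&:\quad Y(\alpha),\ Y(\beta),\ \Pi(\alpha,\beta),\ G(\alpha,\beta);\\
\cM_3&:\quad F(\alpha,\beta),\ G(\alpha,\beta).
\end{align*}
They will test, respectively, the relations
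\begin{equation}\label{eq:tests}
F=\Pi\big[X^+(\alpha),X^-(\beta)\big],\qquad
G=\Pi\big[-Y(\alpha),-Y(\beta)\big],\qquad F\ne G,
\end{equation}
where square brackets denote the action of a permutation on $\Omega$. The scenario consists of $\cN_1:=\cM_1$ and $\cN_2:=\cM_2\sqcup\cM_3$.

\paragraph{Target distributions.}
Let $\epsilon:=1/\sqrt{2n}$. Define outcome distributions $\nu_i$ for $\cM_i$ as follows.
\begin{itemize}
\item Under $\nu_1$, the four bits and $\Pi$ are independent, the bits $X^\pm$ have mean $\pm\epsilon$, $\Pi$ is uniform, and $F$ is given by \eqref{eq:tests}.
\item Under $\nu_2$, the two bits and $\Pi$ are independent and uniform, and $G$ is given by \eqref{eq:tests}.
\item Under $\nu_3$, the pair $(F,G)$ is uniform over the $12$ pairs with $F\ne G$.
\end{itemize}
Put $p_1:=\nu_1$ and $p_2:=\nu_2\otimes\nu_3$. Since $\epsilon/20\ge1/(30\sqrt n)$, the next two lemmas prove Theorem \ref{th:two}.

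\begin{lemma}
We have $p\in\cI(n,m)$ whenever $n\ge4m$.
\end{lemma}

\begin{proof}
Draw $(x^+,x^-,y)$ from Proposition \ref{prop:chooser}. Independently, draw independent uniform permutations $\pi_{ij}$ of $\Omega$ for $i,j\in[n]$. The table is
\begin{gather*}
X(i)=(x_i^+,x_i^-),\qquad Y(i)=y_i,\qquad\Pi(i,j)=\pi_{ij},\\
F(i,j)=\pi_{ij}[x_i^+,x_j^-],\qquad G(i,j)=\pi_{ij}[-y_i,-y_j].
\end{gather*}
Fix pairwise disjoint pairs $(i,j)$ of distinct indices. Copies of $\cM_1$ on these pairs have independent outcomes with law $\nu_1$, because they depend only on $(x^+,x^-)$ and the permutations. This is the constraint for $\cN_1$. In the same way, copies of $\cM_2$ have independent outcomes with law $\nu_2$.

Since $y=x^+$ or $y=x^-$, the points $(x_i^+,x_j^-)$ and $(-y_i,-y_j)$ are always distinct. So, conditionally on $(x^+,x^-,y)$ and on all permutations other than $\pi_{ij}$, the pair $(F(i,j),G(i,j))$ has law $\nu_3$. Copies of $\cM_3$ on further disjoint pairs therefore have law $\nu_3$, independently of each other and of the copies of $\cM_2$. This is the constraint for $\cN_2$.
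\end{proof}

\begin{lemma}
Every $q\in\cL$ satisfies $\dist(p,q)\ge\epsilon/20$.
\end{lemma}

\begin{proof}
Let $\delta:=\|p_1-q_1\|_1+\|p_2-q_2\|_1=2\dist(p,q)$. We may assume $\delta<\epsilon$. Evaluate all the strategies producing $q$ on one uniform pair $(\alpha,\beta)$. The first relation in \eqref{eq:tests} fails with probability at most $\|p_1-q_1\|_1/2$, and each of the other two with probability at most $\|p_2-q_2\|_1/2$. When all three hold, $X^+(\alpha)=Y(\alpha)$ or $X^-(\beta)=Y(\beta)$. As $\alpha$ and $\beta$ are independent, the numbers $u_\pm:=\Pr[X^\pm(\alpha)\ne Y(\alpha)]$ satisfy $u_+u_-\le\delta$.

On the other hand,
\[
u_++u_-\ge\Pr[X^+(\alpha)\ne X^-(\alpha)]\ge\frac{1-\delta}2,\qquad
2u_\pm\ge|\E X^\pm-\E Y|\ge\epsilon-\delta .
\]
So the larger of $u_\pm$ is at least $(1-\delta)/4$, and the smaller is at least $(\epsilon-\delta)/2$. Therefore $8\delta\ge(1-\delta)(\epsilon-\delta)\ge\epsilon-2\delta$, which gives $\delta\ge\epsilon/10$.
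\end{proof}

\section{The fanout inflation correspondence}\label{sec:fanout}

Consider one network in which all agents have different strategies. For $2\le m\le n$, let $\mathcal F(n,m)$ be the fanout inflation set of \cite{nw} with $n$ copies of each source and the diagonal constraint of degree $m$. After symmetrization, $p\in\mathcal F(n,m)$ means that some random table gives the law $p^{\otimes m}$ on every list of $m$ tuples that pairwise differ in each coordinate.

Disjoint edges have this property. Hence $\mathcal F(n,m)\subseteq\cI(n,m')$ with $m'=\min\{m,\lfloor n/S\rfloor\}$. For $n\ge2S$ we have $m'\ge\max\{2,m/(2S)\}$, so Theorem \ref{th:upper} gives $\err\mathcal F(n,m)=O((nm)^{-1/2})$. Conversely, the proof of Lemma \ref{lem:trifeasible} verifies the defining property of $\mathcal F(n,m)$ for all $m\le n$. In the binary triangle network, therefore,
\[
\err\mathcal F(n,m)=\Theta\big((nm)^{-1/2}\big)\qquad\text{uniformly for }2\le m\le n .
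\]
In particular, the rate $n^{-1/2}$ of \cite{nw} is exact for diagonal constraints of any fixed degree $m\ge2$.

\section{Outlook}

The order of the product constraints is worth as much as the number of source values, provided the constraints involve all networks at once.

\paragraph{Dependence on the scenario?}
Our bounds are sharp in $n$ and $m$ for a fixed scenario. We do not claim that the factor $DS^{3/2}$ is optimal, and we have not optimized the numerical constant. For small $m$ the bound \eqref{eq:old}, which also applies to $\cJ$, is numerically better.

\paragraph{Smaller unions?}
Theorem \ref{th:two} shows that constraints on the individual networks do not suffice. We do not know whether, for $C\ge3$, the unions of all pairs of networks already give the rate of Theorem \ref{th:upper}.

\begin{thebibliography}{99}
\bibitem{gitton} V. Gitton, \emph{Outer approximations of classical multi-network correlations}, arXiv:2202.04103.
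\bibitem{wsf} E. Wolfe, R. W. Spekkens and T. Fritz, \emph{The inflation technique for causal inference with latent variables}, J. Causal Inference 7 (2019), arXiv:1609.00672.
\bibitem{nw} M. Navascu\'es and E. Wolfe, \emph{The inflation technique completely solves the causal compatibility problem}, J. Causal Inference 8 (2020), arXiv:1707.06476.
\bibitem{va} A. Volfovsky and E. Airoldi, \emph{Sharp total variation bounds for finitely exchangeable arrays}, arXiv:1407.6092.
\bibitem{lrs} S. L. Lauritzen, A. Rinaldo and K. Sadeghi, \emph{On exchangeability in network models}, arXiv:1709.03885.
\bibitem{ruelle} D. Ruelle, \emph{Statistical Mechanics: Rigorous Results}, Benjamin, 1969.
\bibitem{gk} C. Gruber and H. Kunz, \emph{General properties of polymer systems}, Commun. Math. Phys. 22 (1971).
\bibitem{barvinok} A. Barvinok, \emph{Approximating permanents and hafnians}, arXiv:1601.07518.
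\bibitem{bs} A. Barvinok and A. Samorodnitsky, \emph{Computing the partition function for perfect matchings in a hypergraph}, arXiv:1009.2397.
\bibitem{hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58 (1963).
\bibitem{robbins} H. Robbins, \emph{Statistical methods related to the law of the iterated logarithm}, Ann. Math. Statist. 41 (1970).
\bibitem{owen} A. B. Owen, \emph{Empirical Likelihood}, Chapman \& Hall/CRC, 2001.
\bibitem{robust} S. Boreiri, B. Ulu, N. Brunner and P. Sekatski, \emph{Noise-robust proofs of quantum network nonlocality}, arXiv:2311.02182.
\bibitem{ptc} S. Boreiri, A. Girardin, B. Ulu, P. Lipka-Bartosik, N. Brunner and P. Sekatski, \emph{Towards a minimal example of quantum nonlocality without inputs}, arXiv:2207.08532.
\bibitem{gmw} O. Goldreich, S. Micali and A. Wigderson, \emph{Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems}, J. ACM 38 (1991).
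\bibitem{oz} R. O'Donnell and Y. Zhao, \emph{On closeness to $k$-wise uniformity}, arXiv:1806.03569.
\bibitem{od} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\end{thebibliography}

\appendix

\section{Joint inflation: proofs}\label{app:upper}

\subsection{Sums over matchings}

Let $\cE$ be the set of edges in $[n]^S$. For $z\in\mathbb C^{\cE}$, define
\[
Z(z):=\sum_M\prod_{e\in M}z_e ,
\]
where $M$ runs over all sets of pairwise disjoint edges, including the empty set. Write $w^U:=\prod_{v\in U}w_v$. For real $z$, define
\[
H_z(w):=\sum_{e\in\cE}z_ew^e+\sum_{v=1}^n(w_v-1-\ln w_v),\qquad
\Phi(z):=\min_{w\in W}H_z(w),
\]
where $W:=[1-\frac1{3S},1+\frac1{3S}]^n$. As a minimum of affine functions, $\Phi$ is concave. Also $\Phi(0)=0$.

\begin{lemma}\label{lem:meanfield}
Suppose that $|z_e|\le\tau n^{-S}$ for all $e\in\cE$, and that $\eta:=S^2\tau/n\le1/20$.
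\begin{enumerate}
\item[(i)] We have $|Z(z)|\le\exp\big(|\sum_ez_e|+5\eta\tau\big)$.
\item[(ii)] If $z$ is real, then $H_z$ has a unique minimizer $w\in W$, and $\Phi$ is differentiable at $z$ with $\partial\Phi/\partial z_e=w^e$. Moreover, $Z(z)>0$ and $|\ln Z(z)-\Phi(z)|\le35\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Counting edges gives, for $u\ne v$,
\begin{equation}\label{eq:degrees}
\sum_e|z_e|\le\tau,\qquad\sum_{e\ni v}|z_e|\le\frac\eta S,\qquad\sum_{e\ni u,v}|z_e|\le\frac\eta n .
\end{equation}
Put $\beta:=1+1/S$, so that $\beta^S\le\eu$. For a complex function $g$ on the subsets of $[n]$, and for $v\in U\subseteq[n]$, let
\[
(Lg)(U,v):=g(U)-g(U\setminus\{v\})+\sum_{e:\,e\cap U=\{v\}}z_e\,g(U\cup e).
\]

\noindent\underline{Claim:} if $g(\emptyset)=0$ and $|(Lg)(U,v)|\le\delta\beta^{|U|}$ whenever $v\in U$, then $|g(U)|\le3S\delta\beta^{|U|}$ for all $U$.

To see this, let $B:=\max_U|g(U)|\beta^{-|U|}$. Each set $U\cup e$ in the sum has $|U|+S-1$ elements. So \eqref{eq:degrees} gives
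\[
B\le B/\beta+(\eta/S)\beta^{S-1}B+\delta .
\]
Multiplying by $S\beta=S+1$ yields $(1-\eu\eta)B\le(S+1)\delta$, and the claim follows.

\medskip
\noindent\emph{Part (i).} Let $Z^U$ be the sum defining $Z$, restricted to matchings that avoid $U$. Sort the matchings that avoid $U\setminus\{v\}$ by the edge covering $v$, if there is one. This shows that $L$ annihilates the function $U\mapsto Z^U$. If $Z=Z^\emptyset$ were zero, the claim with $\delta=0$ would give $Z^{[n]}=0$, whereas $Z^{[n]}=1$. So $Z\ne0$, and $\rho(U):=Z^U/Z$ satisfies $\rho(\emptyset)=1$ and $L\rho=0$.

The claim applies to $g=\rho-1$ with $\delta=\eta/S$. It gives $|\rho(e)-1|\le3\eu\eta\le9\eta$ for each edge $e$. The same holds for $sz$, $0\le s\le1$, with $s\eta$ in place of $\eta$; call the corresponding ratios $\rho_s$. Along a continuous branch of the logarithm,
\begin{equation}\label{eq:derivative}
\frac{d}{ds}\log Z(sz)=\sum_ez_e\,\rho_s(e).
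\end{equation}
Integration gives $|\log Z(z)-\sum_ez_e|\le\frac92\eta\tau$, which proves (i).

\medskip
\noindent\emph{Part (ii).} Let $z$ be real. Then $Z(z)>0$, because $Z(sz)$ is real, never vanishes, and equals $1$ at $s=0$. Put $\omega:=1+1/(3S)$, so that $\omega^S<1.4$ and $\omega^2\le\beta$.

On $W$, the Hessian of $H_z$ has diagonal entries $w_v^{-2}\ge9/16$. By \eqref{eq:degrees}, the absolute values of the other entries in any row sum to at most $1.4\eta$. Thus $H_z$ is strictly convex on $W$, and its minimizer $w$ is unique. Danskin's theorem on minima with a unique minimizer then gives the differentiability of $\Phi$ and the formula for its gradient.

Next,
\[
\partial_vH_z=1-\frac1{w_v}+\sum_{e\ni v}z_ew^{e\setminus\{v\}} .
\]
The sum has absolute value at most $1.4\eta/S<1/(4S)$. The term $1-1/w_v$ is at least $1/(4S)$ at the upper endpoint of the range of $w_v$, and at most $-1/(4S)$ at the lower endpoint. So the minimizer is interior, and
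\[
w_v-1+\sum_{e\ni v}z_ew^e=0\qquad\text{for all }v .
\]
For $h(U):=w^U$, this identity gives
\[
(Lh)(U,v)=-w^{U\setminus\{v\}}\sum_{e\ni v:\ e\cap U\ne\{v\}}z_ew^e .
\]
Using \eqref{eq:degrees} and then $|U|\le3S\omega^{|U|}$, we obtain
\[
|(Lh)(U,v)|\le1.4\,|U|\,\omega^{|U|}\frac\eta n\le\frac{4.2\,S\eta}n\,\beta^{|U|}.
\]
The claim, applied to $g=\rho-h$, yields $|\rho(e)-w^e|\le35S^2\eta/n$ for each edge $e$.

Apply this at every point $sz$. By \eqref{eq:derivative} and the gradient formula, the derivative of $s\mapsto\ln Z(sz)-\Phi(sz)$ has absolute value at most $\tau\cdot35S^2\eta/n=35\eta^2$. This function vanishes at $s=0$, which proves (ii).
\end{proof}

\subsection{Truncation}

In this subsection $f$ satisfies the hypotheses of Lemma \ref{lem:main}. Let $k$ be the largest even integer with $k\le m$, so that $k\ge2$ and $k\ge2m/3$. Define
\[
x:=n^{-S}\sum_{e\in\cE}f(e),\qquad
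T:=\frac{\sqrt{nk}}{80\,S^{3/2}},\qquad
\xi:=\frac{4T\|x\|_1}k .
\]
For $t\in\R^D$, put
\[
z_e(t):=n^{-S}\,t\cdot f(e),\qquad \phi_f(t):=\Phi(z(t)).
\]
Finally, let $Q_T:=[-T,T]^D$.

\begin{lemma}\label{lem:ustat}
We have $\E\|x\|_1^2\le2DS/n$. If $k\ge D$, then also $\E\xi^k\le7^{-k}$.
\end{lemma}

\begin{proof}
Let $N:=\lfloor n/S\rfloor$, so that $N\ge m$ and $N\ge n/(2S)$. Take a random $N$-matching and put $y:=N^{-1}\sum_{i=1}^Nf(e_i)$. Then $x=|\cE|n^{-S}\,\E[y\mid f]$, with $|\cE|n^{-S}\le1$. Any $m$ of the vectors $f(e_i)$ are independent with mean zero. By Jensen's inequality,
\[
\E\|x\|_1^2\le D\,\E\|y\|_2^2\le D/N .
\]
For $s\in\{\pm1\}^D$, the $k$th moment of $s\cdot y$ is that of an average of $N$ independent mean-zero variables in $[-1,1]$. By convexity, it is at most the same moment for uniform signs, which is at most $(k-1)!!\,N^{-k/2}\le(k/N)^{k/2}$. Since $\|x\|_1=\max_ss\cdot x$, we get, for $k\ge D$,
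\[
\E\|x\|_1^k\le2^D(2Sk/n)^{k/2}\le(8Sk/n)^{k/2}.
\]
Hence $(\E\xi^k)^{1/k}\le\sqrt8/(20S)<1/7$.
\end{proof}

\begin{lemma}\label{lem:flat}
If $k\ge D$, then for every $t\in Q_T$,
\[
\tfrac12\le\E\big[\one[\xi\le1]\exp\phi_f(t)\big]\le\tfrac32 .
\]
\end{lemma}

\begin{proof}
Let $Z_j$ be the contribution to $Z(z(t))$ of the matchings with $j$ edges, so that $Z_0=1$. For $1\le j\le k$, the term $Z_j$ is a constant multiple of $\E[\prod_{i=1}^jt\cdot f(e_i)\mid f]$ for a random $j$-matching. It therefore has mean zero, and
\begin{equation}\label{eq:meanone}
\E\sum_{j=0}^kZ_j=1 .
\end{equation}
For complex $\zeta$ with $|\zeta|\le1$, apply Lemma \ref{lem:meanfield}(i) to $4\zeta z(t)$ with $\tau=4T$. Here $\eta=\sqrt{Sk/n}/20\le1/20$ and $5\eta\tau=k/(80S)$. This gives
\[
\Big|\sum_jZ_j(4\zeta)^j\Big|\le\exp\big(k\xi|\zeta|+k/80\big).
\]
If $\xi\le1$, Cauchy's estimate on $|\zeta|=1$ gives $|Z_j|\le4^{-j}\exp(81k/80)$. Thus
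\[
\sum_{j>k}|Z_j|\le\frac13\Big(\frac{\exp(81/80)}4\Big)^k\le\frac{0.7^2}3<\frac16 .
\]
If $\xi>1$, Cauchy's estimate on $|\zeta|=1/(4\xi)$ gives $|Z_j|\le\xi^j\exp(21k/80)\le(1.4\,\xi)^k$ for $j\le k$. By Lemma \ref{lem:ustat},
\[
\E\Big[\one[\xi>1]\sum_{j=0}^k|Z_j|\Big]\le(k+1)5^{-k}<\frac16 .
\]
Together with \eqref{eq:meanone}, these two estimates show that $\E[\one[\xi\le1]Z(z(t))]$ lies in $[\frac23,\frac43]$. Lemma \ref{lem:meanfield}(ii), with $\tau=T$ and $\eta\le1/80$, gives $Z(z(t))>0$ and $|\ln Z(z(t))-\phi_f(t)|<0.01$. The result follows.
\end{proof}

\subsection{Comparison of two cubes}

We write $\langle\cdot\rangle_Q$ for the Lebesgue average over a cube $Q$.

\begin{lemma}\label{lem:cubes}
Let $\phi:\R^D\to\R$ be concave and differentiable at every point of $Q_T$, with $\|\nabla\phi\|_1\ge g>0$ on $Q_T$. Then
\[
\langle\exp\phi\rangle_{Q_T}\ge4^{-D}\exp(gT/4)\,\langle\exp\phi\rangle_{Q_{T/2}} .
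\]
\end{lemma}

\begin{proof}
Let $t_0$ maximize $\phi$ on $Q_{T/2}$, and fix $0<g'<g$. Let $t_1$ maximize $\phi(t)-g'\|t-t_0\|_\infty$ on the cube $t_0+Q_{T/2}\subseteq Q_T$. The point $t_1$ is not interior to this cube, since a small step along the sign vector of $\nabla\phi(t_1)$ would increase the objective. Hence $\|t_1-t_0\|_\infty=T/2$ and $\phi(t_1)\ge\phi(t_0)+g'T/2$.

For $t\in Q_{T/2}$, the midpoint $(t+t_1)/2$ lies in $Q_T$, and concavity gives
\[
\phi\big((t+t_1)/2\big)\ge\phi(t)+g'T/4 .
\]
The midpoint map has Jacobian $2^{-D}$, and the volumes of the two cubes differ by a factor $2^D$. Integrate the exponential of this inequality, and let $g'\to g$.
\end{proof}

\subsection{Main lemma}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Let $\varepsilon$ be the minimum of $\|\sum_e\mu^{\otimes S}(e)f(e)\|_1$ over all realizations of $f$ and all $\mu$. At most a fraction $S^2/(2n)$ of the tuples in $[n]^S$ are not edges. Since $n\ge Sm$, we also have
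\begin{equation}\label{eq:collision}
S^2/n\le S^{3/2}/\sqrt{nm}.
\end{equation}

Suppose first that $k<D$, so that $m\le D$. Take $\mu$ uniform. By Lemma \ref{lem:ustat} and \eqref{eq:collision},
\[
\varepsilon\le\sqrt{\frac{2DS}n}+\frac{S^2}{2n}\le\frac{2DS^{3/2}}{\sqrt{nm}} .
\]

Now suppose that $k\ge D$. Fix a realization of $f$ and a point $t\in Q_T$. The function $\phi_f$ is concave. By Lemma \ref{lem:meanfield}(ii), it is differentiable at $t$, and there is a $w\in W$ with
\[
\nabla\phi_f(t)=n^{-S}\sum_{e\in\cE}w^ef(e).
\]
Let $\bar w:=n^{-1}\sum_vw_v$ and $\mu:=w/(n\bar w)$. Extend the sum to all tuples, counting repeated entries with multiplicity in $w^e$. The right-hand side becomes $\bar w^S\sum_e\mu^{\otimes S}(e)f(e)$, and it changes by at most $1.4\,S^2/(2n)$ in norm. Since $\bar w^S\ge(1-\frac1{3S})^S\ge\frac23$, it follows that
\[
\|\nabla\phi_f(t)\|_1\ge g:=\tfrac23\varepsilon-S^2/n
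\]
for every realization and every $t\in Q_T$.

If $g>0$, apply Lemma \ref{lem:cubes} to each $\phi_f$, multiply by $\one[\xi\le1]$, and take expectations. The variable $\xi$ does not depend on $t$, so Lemma \ref{lem:flat} gives
\[
\tfrac32\ge4^{-D}\exp(gT/4)\cdot\tfrac12 .
\]
Thus $gT/4\le D\ln12\le2.5D$. Whatever the sign of $g$, we conclude that
\[
g\le\frac{10D}T=\frac{800\,DS^{3/2}}{\sqrt{nk}}\le\frac{980\,DS^{3/2}}{\sqrt{nm}} .
\]
With \eqref{eq:collision}, this gives $\varepsilon=\frac32(g+S^2/n)\le1500\,DS^{3/2}/\sqrt{nm}$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let the random table $\lambda$ satisfy \eqref{eq:joint}. Writing $\delta_a$ for the point mass at the outcome $a$, define
\[
f(e):=\frac1{2C}\Big(\delta_{a_c^\lambda(e^{(c)})}-p_c\Big)_{c=1}^C\in\R^D,\qquad e\in[n]^S .
\]
Then $\|f(e)\|_1\le1$. The vector $f(e)$ is a fixed function of $a^\lambda(e)$. So, by \eqref{eq:joint}, its values on a random $m$-matching are independent with mean zero. For every table and every $\mu$,
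\[
\Big\|\sum_e\mu^{\otimes S}(e)f(e)\Big\|_1=\tfrac12\dist\big(p,q^{\lambda,\mu}\big).
\]
The theorem now follows from Lemma \ref{lem:main} and \eqref{eq:reweight}.
\end{proof}

\section{Lower bounds: additional material}

\subsection{Prescribing small moments}\label{app:moments}

The proof combines duality with hypercontractivity, following the approach of O'Donnell and Zhao \cite{oz}. In this subsection, norms are $L^q$ norms for the uniform measure on $\{\pm1\}^n$, and $P(r)=\sum_I\widehat P(I)\prod_{i\in I}r_i$ is a real function. We use two results from \cite[Chapter 9]{od}:
\begin{itemize}
\item if $P$ has degree at most $m$, then $\|P\|_2\le\eu^m\|P\|_1$ (Theorem 9.22 there);
\item for $0\le\delta\le1$, we have $\sum_I\delta^{|I|}\widehat P(I)^2\le\|P\|_{1+\delta}^2$ (hypercontractivity).
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
The achievable moment vectors form a polytope. If $(b_{|I|})_{|I|\le m}$ lies outside it, separation gives a nonnegative function $P$ of degree at most $m$ with $\sum_I\widehat P(I)b_{|I|}<0$. Normalize it so that $\widehat P(\emptyset)=\|P\|_1=1$. Take $\delta=1/(4m)$. By H\"older's inequality,
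\[
\|P\|_{1+\delta}\le\|P\|_2^{2\delta/(1+\delta)}\le\eu^{2m\delta}=\eu^{1/2}.
\]
Hence $\sum_{I\ne\emptyset}\delta^{|I|}\widehat P(I)^2\le\eu-1$. Also,
\[
\sum_{1\le|I|\le m}\delta^{-|I|}b_{|I|}^2\le\Big(1+\frac4{9n}\Big)^n-1\le\eu^{4/9}-1 .
\]
Since $(\eu-1)(\eu^{4/9}-1)<0.97$, the Cauchy--Schwarz inequality gives $|\sum_{I\ne\emptyset}\widehat P(I)b_{|I|}|<1$. So $\sum_I\widehat P(I)b_{|I|}>0$, a contradiction.
\end{proof}

\subsection{The Unbiased Chooser}\label{app:chooser}

\begin{proof}[Proof of Proposition \ref{prop:chooser}]
Let $P_\pm$ be the law of $x^\pm$, let $P_0$ be the uniform law, and put $M:=(P_++P_-)/2$. The density of $M$ with respect to $P_0$ is
\[
\ell(x)=\tfrac12\prod_i(1+\epsilon x_i)+\tfrac12\prod_i(1-\epsilon x_i).
\]
Since $n\epsilon^2=\frac12$, the inequality of arithmetic and geometric means gives $\ell\ge(1-\epsilon^2)^{n/2}\ge2^{-1/2}>\frac23$. Moreover,
\[
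\E_{P_0}(\ell-1)^2=\tfrac12(1+\epsilon^2)^n+\tfrac12(1-\epsilon^2)^n-1\le\cosh\tfrac12-1<\tfrac14 .
\]
Let $E\subseteq\{\pm1\}^n$ and $u:=P_0(E)$. If $u\le\frac14$, the Cauchy--Schwarz inequality gives $M(E)\le u+\frac12\sqrt u\le\sqrt u$. If $u\ge\frac14$, then $M(E)\le1-\frac23(1-u)\le\sqrt u$, because $\frac23(1+\sqrt u)\ge1$. In both cases,
\begin{equation}\label{eq:hall}
P_+(E)P_-(E)\le M(E)^2\le P_0(E).
\end{equation}

Form the bipartite graph that joins each pair $(x^+,x^-)$ to the strings $x^+$ and $x^-$. Give the pairs the masses $P_+\otimes P_-$ and the strings the masses $P_0$. A set of pairs whose neighborhood is $E$ is contained in $E\times E$. By \eqref{eq:hall}, its mass is at most that of its neighborhood. The weighted form of Hall's theorem, or equivalently the max-flow min-cut theorem, now gives a coupling of $P_+\otimes P_-$ and $P_0$ supported on the edges of this graph. This is the required distribution.
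\end{proof}

\end{document}
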